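\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{A short proof of mixing from data-based initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koehler, Lee, and Vuong proved that a reversible Markov process with a $k$th order spectral gap mixes rapidly from the empirical measure of $O(k\ln(k/\delta)/\ep^2)$ stationary samples, where $\ep$ is the total variation error and $\delta$ the failure probability. We give a short, self-contained proof of the full theorem. A variance computation bounds the expected error, and the error concentrates because each of the $n$ samples can change it by at most $1/n$. No truncation of eigenfunctions or matrix concentration is needed. The same argument reduces the number of samples to the optimal $O((k+\ln(1/\delta))/\ep^2)$, weakens the warm-start hypothesis, and allows errors in the samples and in the transition kernel.
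\end{abstract}

\tableofcontents

\section{Introduction}
A Markov chain that moves locally can take a very long time to pass between the modes of its stationary distribution. Such passages are unnecessary if the chain starts with about the right mass in each mode. In generative modeling, a starting point of this kind is easy to obtain: pick one of the training examples at random. This strategy is known as \emph{data-based initialization}.

Koehler, Lee, and Vuong \cite{KLV} found a general explanation for its success. They measure the number of modes by the number $k$ of small eigenvalues of the generator, and show that a number of samples nearly linear in $k$ suffices. This theorem underlies their results on Langevin dynamics with an estimated score and on learning low-rank Ising models. The main work in its proof is to show that the empirical means of the slow eigenfunctions are small with very high probability. Only second moments of these functions are available, so some samples must first be discarded, and the effects of discarding them must be controlled.

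\paragraph{Our contribution.}
We show that this step can be omitted. The slow eigenfunctions need to be controlled only in expectation, where their normalization is enough. The exponential tail bound comes from the total variation distance itself. The resulting proof consists of two short lemmas and one use of the bounded differences inequality, and it improves the parameters of the theorem.

\subsection{Main results}
We first state the result with convenient parameters. Theorem~\ref{thm:main} gives the general inequality and, as its second part, the main theorem of \cite{KLV} in its original form (Theorem~8 there; we use the arXiv numbering).

\begin{theorem*}[Theorem~\ref{thm:main} and Corollary~\ref{cor:robust}, simplified]
Let $P_t=e^{t\sL}$ be a Markov semigroup, reversible with respect to $\pi$, with $\lambda_{k+1}(-\sL)\ge\alpha>0$. Assume that $\chi^2(\delta_yP_{t_0}\|\pi)\le R$ for all $y$ outside a set of $\pi$-measure at most $\ep/8$, where $R\ge1$. Let $\mu_0$ be the empirical measure of $n$ independent samples from $\pi$. If
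\[
n\ge\frac{\max\{4k,\,8\ln(1/\delta)\}}{\ep^2}
\qquad\text{and}\qquad
t\ge t_0+\frac{\ln R}{2\alpha},
\]
then $\TV(\mu_0P_t,\pi)\le\ep$ with probability at least $1-\delta$.
\end{theorem*}

In comparison, \cite{KLV} requires $n\gtrsim k\ln(k/\delta)/\ep^2$, time $t_0+\alpha^{-1}\ln(2R/\ep^2)$, and an exceptional set of measure at most $\ep^2/(16k)$. That paper also verifies the hypotheses for particular Langevin and Glauber dynamics. We do not revisit those applications.

\begin{remark}[Optimality of the sample size]
As observed in \cite{KLV}, the problem includes learning a distribution on $k$ points. Indeed, with $\sL=0$ on the support of such a distribution, the hypotheses hold and $\mu_0P_t=\mu_0$. For $k\ge2$ and small $\ep,\delta$, this learning problem has sample complexity $\Theta((k+\ln(1/\delta))/\ep^2)$; see \cite{Can}. The sample size above is therefore optimal up to a constant factor.
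\end{remark}

\subsection{Other related work}

\paragraph{Data-based initialization for mixtures.}
Koehler and Vuong \cite{KV} analyzed Langevin dynamics on mixtures of strongly log-concave distributions. Huang, Mohanty, Rajaraman, and Wu \cite{HMRW} used weak Poincar\'e inequalities to treat mixtures of distributions satisfying a Poincar\'e inequality, with a sample size that depends on the smallest mixture weight. Gay, He, Kocurek, and O'Donnell \cite{GHKO} obtained optimal sample complexity in KL divergence for Glauber dynamics on mixtures whose components satisfy a modified log-Sobolev inequality. Their concise proof combines a weak functional inequality with Agrawal's bound on the moment generating function of the empirical KL divergence. All three arguments use a mixture decomposition, which the spectral theorem of \cite{KLV} does not assume. We know of no earlier proof of that theorem other than the original one.

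\paragraph{Smoothed empirical measures and soft covering.}
The probabilistic method used here is classical. Devroye \cite{Dev} applied McDiarmid's inequality \cite{McD} to the $L^1$ error of kernel density estimates. A variance bound followed by the same inequality is a standard way to analyze the empirical distribution on a finite set \cite{Can}. In information theory, approximating the output law of a channel with random inputs is called soft covering. Lemma~\ref{lem:mean} is a version of the usual argument there, which sets aside an atypical part and bounds the variance of the rest (see, e.g., \cite{Cuf}), and our concentration step appears in \cite[Theorem~31]{LCV}. For Gaussian smoothing, the corresponding exact formula for the expected $\chi^2$-divergence is in \cite{GGNP}. What we add is the observation that the hypotheses of \cite{KLV} directly bound the quantity this method needs (Lemma~\ref{lem:avg}).

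\subsection{Technical overview}
Suppose for the moment that the state space is finite. Let $f_1\equiv1,f_2,\dots$ be orthonormal eigenfunctions of $-\sL$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. For $i\ge2$, the empirical mean of $f_i$ has mean zero and variance $1/n$. Hence
\[
\E\,\chi^2(\mu_0P_t\|\pi)
=\sum_{i\ge2}e^{-2\lambda_it}\;\E\Big(\int f_i\,d\mu_0\Big)^2
=\frac1n\sum_{i\ge2}e^{-2\lambda_it}.
\]
The terms with $i\le k$ contribute at most $(k-1)/n$, and the others decay at rate at least $2\alpha$. Both this splitting of the spectrum and the variance $1/n$ appear in \cite{KLV}.

The difficulty is that the $\chi^2$-divergence does not concentrate exponentially. For example, take $\sL=0$ on two points, one of which has mass $1/(4n^2)$. With probability of order $1/n$ this point is sampled, and then the divergence exceeds $1$. To get around this, \cite{KLV} discards the samples at which $(f_2,\dots,f_k)$ is large and bounds the resulting bias. It then applies the matrix Bernstein inequality conditionally on the number of retained samples, and uses two more tail bounds to control that number.

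We pass from $\chi^2$ to total variation while still working in expectation, and ask for concentration only afterwards. A single sample carries mass $1/n$, so it moves the total variation distance by at most $1/n$, however large the eigenfunctions are at that sample.

\subsection{Organization}
Section~\ref{s:prelim} fixes notation and recalls two textbook facts. Section~\ref{s:main} states and proves the theorem, and then extends it to inexact samples and kernels. For completeness, Appendix~\ref{s:app} proves the bounded differences inequality. No result of \cite{KLV} is used.

\section{Preliminaries}\label{s:prelim}

\subsection{Divergences}
Let $\pi$ be a probability measure on $\D$. Norms and inner products are those of $L^2(\pi)$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, which equals $\frac12\int|H|\,d\pi$ when $\mu-\nu=H\pi$. If $\mu=(1+h)\pi$, then $\chi^2(\mu\|\pi)=\norm h^2$. The divergence is infinite when $\mu$ has no density.

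We make the usual convention that the $\sigma$-algebra of $\D$ is countably generated, as it is for any Polish space. Then transition densities can be chosen jointly measurable, and the distances below are random variables.

\subsection{Semigroups and spectral gaps}
Let $(P_t)_{t\ge0}$ be a semigroup of Markov kernels that is reversible with respect to $\pi$. It acts on $L^2(\pi)$ by the contractions $P_t=e^{t\sL}$, where $-\sL$ is self-adjoint and nonnegative. By reversibility, if $\mu=(1+h)\pi$ then $\mu P_s=(1+P_sh)\pi$.

\begin{definition}[Higher-order spectral gap, as in \cite{KLV}]
For $\alpha>0$, let $\Pi$ be the spectral projection of $-\sL$ onto $[0,\alpha)$. We write $\lambda_{k+1}(-\sL)\ge\alpha$ if $\Pi$ has rank at most $k$.
\end{definition}

The range of $\Pi$ contains the constants, and the rest of the spectrum need not be discrete. For $\lambda,s\ge0$ we have $e^{-2\lambda s}\le\mathbf 1_{[0,\alpha)}(\lambda)+e^{-2\alpha s}$. Integrating against the spectral measure of a function $h\in L^2(\pi)$ gives
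\begin{equation}\label{e:spectral}
\norm{P_sh}^2\le\norm{\Pi h}^2+e^{-2\alpha s}\norm h^2.
\end{equation}

\subsection{Concentration}
\begin{lemma}[Bounded differences, \cite{McD}]\label{lem:bd}
Let $F$ be a measurable function of independent random variables $y_1,\dots,y_n$. If changing any one argument changes $F$ by at most $1/n$, then $\Pr(F>\E F+u)\le e^{-2nu^2}$ for all $u>0$.
\end{lemma}

\section{Data-based initialization: Mixing from an averaged warm start}\label{s:main}

Part~(a) of the following theorem is the inequality that our argument produces. Part~(b) is the statement of \cite[Theorem~8]{KLV} with explicit constants, and follows from (a) by substitution.

\begin{theorem}\label{thm:main}
Let $P_t=e^{t\sL}$ be a Markov semigroup, reversible with respect to $\pi$, with $\lambda_{k+1}(-\sL)\ge\alpha>0$ for some $k\ge1$. Let $t_0,R\ge0$ and a measurable set $\Omega\subseteq\D$ satisfy
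\[
\chi^2(\delta_yP_{t_0}\|\pi)\le R\qquad\text{for all }y\in\Omega,
\]
and put $\eta=\pi(\Omega^c)$. Draw $y_1,\dots,y_n$ independently from $\pi$, and let $\mu_0=\frac1n\sum_{j=1}^n\delta_{y_j}$ and $\mu_t=\mu_0P_t$. Fix $t\ge t_0$.
\begin{enumerate}
\item[(a)] For every $u>0$, with probability at least $1-e^{-2nu^2}$,
\begin{equation}\label{e:main}
\TV(\mu_t,\pi)\le\frac12\sqrt{\frac{k-1+e^{-2\alpha(t-t_0)}R}{n}}+2\eta+u.
\end{equation}
\item[(b)] Let $\ep>0$ and suppose $\eta\le\ep^2/(16k)$. With probability at least $1-k\exp\big(-\frac{n\ep^2}{128k}\big)$,
\begin{equation}\label{e:klv}
\TV(\mu_t,\pi)\le\sqrt{\frac{\ep^2}4+e^{-\alpha(t-t_0)}R}+\frac{\ep}{16k}.
\end{equation}
If moreover $n\ge\frac{128k}{\ep^2}\ln\frac k\delta$ and $t\ge t_0+\frac1\alpha\ln\frac{2R}{\ep^2}$, then $\TV(\mu_t,\pi)\le\ep$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Averaging over the starting point}
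A process started at one point may stay far from $\pi$. On average over the starting point, however, each slow eigenfunction contributes at most $1$ to its $\chi^2$-divergence.

\begin{lemma}[Averaged warm start]\label{lem:avg}
In the setting of Theorem~\ref{thm:main},
\[
S:=\int_\Omega\chi^2(\delta_yP_t\|\pi)\,d\pi(y)\le k-1+e^{-2\alpha(t-t_0)}R.
\]
\end{lemma}
\begin{proof}
Let $f_1\equiv1,f_2,\dots,f_r$ be an orthonormal basis of the range of $\Pi$, so that $r\le k$. For $y\in\Omega$, write $\delta_yP_{t_0}=(1+g_y)\pi$. Then $\norm{g_y}^2\le R$ and $\langle g_y,f_1\rangle=0$. For $i\ge2$ we have $\langle g_y,f_i\rangle=P_{t_0}f_i(y)$, because $f_i$ has mean zero. By \eqref{e:spectral},
\[
\chi^2(\delta_yP_t\|\pi)=\norm{P_{t-t_0}g_y}^2
\le\sum_{i=2}^r\big(P_{t_0}f_i(y)\big)^2+e^{-2\alpha(t-t_0)}R.
\]
Now integrate over $y\in\Omega$ and use $\norm{P_{t_0}f_i}\le1$.
\end{proof}

\subsection{Averaging over the samples}
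Using $n$ independent starting points divides this second moment by $n$.

\begin{lemma}[Expected error]\label{lem:mean}
With $S$ as in Lemma~\ref{lem:avg}, we have $\E\TV(\mu_t,\pi)\le\frac12\sqrt{S/n}+2\eta$.
\end{lemma}
\begin{proof}
Define a Markov kernel $K$ by $\delta_yK=\delta_yP_t$ for $y\in\Omega$ and $\delta_yK=\pi$ otherwise. Then $\TV(\nu P_t,\nu K)\le\nu(\Omega^c)$ for every probability measure $\nu$. Apply this to $\nu=\mu_0$ and $\nu=\pi$. Since $\pi P_t=\pi$ and $\E\mu_0(\Omega^c)=\eta$, the triangle inequality gives
\[
\E\TV(\mu_t,\pi)\le\E\TV(\mu_0K,\pi K)+2\eta.
\]
Write $\delta_yK=(1+h_y)\pi$, so that $\E\norm{h_{y_1}}^2=S$. The signed measure $\mu_0K-\pi K$ has density
\[
H(x)=\frac1n\sum_{j=1}^n\big(h_{y_j}(x)-\E h_{y_j}(x)\big).
\]
For $\pi$-almost every $x$, this is an average of i.i.d.\ centered random variables, each of variance at most $\E[h_{y_1}(x)^2]$. By Cauchy--Schwarz and Fubini's theorem,
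\[
2\,\E\TV(\mu_0K,\pi K)=\E\int|H|\,d\pi
\le\Big(\int\E[H(x)^2]\,d\pi(x)\Big)^{1/2}\le\sqrt{S/n}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Replacing $y_j$ by $y_j'$ adds $\frac1n(\delta_{y_j'}P_t-\delta_{y_j}P_t)$ to $\mu_t$, and so changes $\TV(\mu_t,\pi)$ by at most $1/n$. Apply Lemma~\ref{lem:bd}, and bound the mean by Lemmas~\ref{lem:avg} and~\ref{lem:mean}.

(b) Let $B\ge\ep/2$ be the square root in \eqref{e:klv}. We may assume $\ep\le2$, since otherwise $B>1$. We may also assume $n\ge4(k-1)/\ep^2$, since otherwise $k\ge2$ and the allowed failure probability is at least $2e^{-1/32}>1$. Take $u=\ep/16$ in (a). The failure probability is at most $e^{-n\ep^2/128}\le ke^{-n\ep^2/(128k)}$, the first term on the right of \eqref{e:main} is at most $B/2$, and
\[
2\eta+u\le\frac{\ep}{4k}+\frac{\ep}{16}\le\frac\ep4+\frac{\ep}{16k}\le\frac B2+\frac{\ep}{16k}.
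\]
This proves \eqref{e:klv}. Under the further conditions on $n$ and $t$, the failure probability is at most $\delta$, and the right side of \eqref{e:klv} is at most $\big(\frac{\sqrt3}2+\frac1{16}\big)\ep<\ep$.
\end{proof}

\subsection{Errors in the samples and in the kernel}
In applications, the samples may come from an approximation of $\pi$, and the dynamics may be discretized or learned. These two errors are treated by separate concentration arguments in \cite[Theorems~15 and~20]{KLV}. We use the same coupling and convexity bounds, but need them only in expectation.

\begin{corollary}\label{cor:robust}
In the setting of Theorem~\ref{thm:main}, let $y_1,\dots,y_n$ instead be independent samples from a distribution $\nu$. Let $Q$ be a Markov kernel that does not depend on these samples, and put
\[
\gamma=\TV(\nu,\pi)+\int\TV(\delta_yQ,\delta_yP_t)\,d\pi(y).
\]
For every $u>0$, with probability at least $1-e^{-2nu^2}$,
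\begin{equation}\label{e:robust}
\TV(\mu_0Q,\pi)\le\frac12\sqrt{\frac{k-1+e^{-2\alpha(t-t_0)}R}{n}}+2\eta+\gamma+u.
\end{equation}
In particular, $\TV(\mu_0Q,\pi)\le\ep$ with probability at least $1-\delta$ whenever
\[
\eta\le\frac\ep8,\qquad
\gamma\le\frac\ep4,\qquad
t\ge t_0+\frac{\ln\max\{R,1\}}{2\alpha},\qquad
n\ge\frac{\max\{4k,\,8\ln(1/\delta)\}}{\ep^2}.
\]
\end{corollary}
\begin{proof}
Independently for each $j$, couple $y_j$ with $z_j\sim\pi$ so that they agree outside an event of probability $\TV(\nu,\pi)$. By the triangle inequality and convexity,
\[
\TV(\mu_0Q,\pi)\le
\frac1n\sum_{j=1}^n\Big(\TV(\delta_{y_j}Q,\delta_{z_j}Q)+\TV(\delta_{z_j}Q,\delta_{z_j}P_t)\Big)
+\TV\Big(\frac1n\sum_{j=1}^n\delta_{z_j}P_t,\ \pi\Big).
\]
The first average has expectation at most $\gamma$, and Lemmas~\ref{lem:avg} and~\ref{lem:mean} bound the expectation of the last term. Changing one $y_j$ changes $\TV(\mu_0Q,\pi)$ by at most $1/n$, so Lemma~\ref{lem:bd} gives \eqref{e:robust}. For the last claim, take $u=\ep/4$. Then each of the four terms on the right of \eqref{e:robust} is at most $\ep/4$, and $e^{-2nu^2}\le\delta$.
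\end{proof}

The theorem stated in the introduction is the case $\nu=\pi$ and $Q=P_t$.

\appendix
\section{The bounded differences inequality}\label{s:app}
We recall the standard martingale argument.

\begin{proof}[Proof of Lemma~\ref{lem:bd}]
Write $F-\E F=\sum_{j=1}^nD_j$, where
\[
D_j=\E[F\mid y_1,\dots,y_j]-\E[F\mid y_1,\dots,y_{j-1}].
\]
Condition on $y_1,\dots,y_{j-1}$. Then $D_j$ has mean zero and, by independence and the hypothesis on $F$, lies in an interval of length $1/n$. Its conditional log-moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$. Also, $\psi''(\theta)$ is the variance of a tilted law on the same interval, so it is at most $1/(4n^2)$. Hence $\psi(\theta)\le\theta^2/(8n^2)$. Using this for $j=n,\dots,1$ gives $\E e^{\theta(F-\E F)}\le e^{\theta^2/(8n)}$. Markov's inequality with $\theta=4nu$ completes the proof.
\end{proof}

\end{document}
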